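# Optimal Multiplier Updates for a Class of Nondifferentiable Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unconstrained convex problem is considered, whose cost is a nondecreasing, generally nonlinear function of terms $\max(f_1(x),\ldots,f_m(x))$. Multiplier methods with exact minimization and a bounded penalty parameter are compared by their worst-case dual error, uniformly in the dimension. Among all deterministic updates that use derivatives of any order at the iterates, Newton's update included, the ordinary first-order update is shown to be exactly optimal. If the slope of the cost with respect to each max term lies between known positive bounds of ratio $\kappa>1$, the optimal error after $N$ minimizations is shown to be of order $\min\{1/N,\kappa/N^2\}$. A new algorithm attains this order.

**Key Words.** Nondifferentiable optimization, multiplier methods, duality, acceleration, lower complexity bounds.

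## 1. Introduction

This paper is concerned with problems of the form

$$\text{(NP)}\qquad \text{minimize } \varphi(x)=g[x,\gamma[f_1(x)],\ldots,\gamma[f_k(x)]],\qquad x\in R^n,$$

where $f_i:R^n\to R^m$ and $\gamma[t]=\max\{t_1,\ldots,t_m\}$ is called a *kink*. Bertsekas (Refs. 1–2) proposed to replace each kink by a smooth function depending on a multiplier and a penalty parameter $c$, to minimize, and then to update the multipliers. Papavassilopoulos (Ref. 3) attached a dual functional $q_c$ to this scheme and studied two updates: the first-order update (AS) of Ref. 1 and a Newton-type update (AN). Under suitable assumptions, the first converges linearly near a solution and the second quadratically. We ask which update is best when the problem is convex and the initial multiplier is not assumed to be nearly optimal.

If the kinks enter $g$ linearly, (AS) is the proximal point method for a concave dual problem (Ref. 4; see also Ref. 5). It is then far from best, since extrapolation reduces its error after $N$ minimizations from order $1/N$ to order $1/N^2$ (Refs. 6–7).

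The nonlinearity of $g$ changes the answer. Let $c\le\bar c$, and let $R$ be the distance from the initial to the optimal multiplier, each kink being weighted by the corresponding slope of $g$ at the solution. Then (AS) has dual error at most $R^2/(2\bar cN)$. We prove that no deterministic update based on local information at the iterates has a better dimension-free guarantee, even by a constant factor. We also determine when acceleration becomes possible. If each slope is known to lie in an interval whose endpoints have ratio $\kappa>1$, the best guarantee is

$$(R^2/\bar c)\min\{1/N,\ \kappa/N^2\},$$

up to absolute constants. Thus, an update can gain substantially on (AS) only after a number of iterations proportional to $\kappa$.

The closest earlier results concern Bregman methods. The distance $\frac12w\|u-y\|^2$ which governs (AS) is the Bregman distance of $\|\lambda\|^2/(2w)$ in the variables $(w,\lambda)=(w,wu)$. Accordingly, the estimate for (AS) follows the argument of Chen and Teboulle (Ref. 8), and we include it only as a baseline. Our contributions are the lower bound and the algorithm that matches it.

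Acceleration is known to be impossible for Bregman gradient methods when the kernel is chosen adversarially (Ref. 9) and when it is the entropy (Ref. 10). Here the distance is fixed by the method, each iteration is a complete minimization, derivatives of all orders are available, and the transition in $\kappa$ is determined. The known accelerated methods do not give our upper bound. Those of Refs. 11–12 need a triangle scaling inequality, which fails here because the distance vanishes between proportional vectors $(w,\lambda)$. That of Ref. 13 allows the gradient inequality to be distorted by one scalar factor, whereas here every kink has its own unknown factor.

Several tools are borrowed. The lower bound uses the resisting oracle technique of Nemirovsky and Yudin (Ref. 14). The algorithm combines the coupling of Refs. 6–7, a splitting of the error among kinks like that in counterfactual regret minimization (Ref. 15), dual averaging (Ref. 16), and the pathwise form of Doob's inequality (Ref. 17).

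Section 2 states the problem and the main theorem. Section 3 contains the duality inequalities. The algorithms are analyzed in Section 4, and the lower bound is proved in Section 5.

**Abbreviations**

- (NPS): Problem (NP) with simple kinks $\gamma[t]=\max\{0,t\}$, $t\in R$
- (AS): algorithm with first-order update
- (AN): algorithm with Newton update
- (AA): algorithm with accelerated update

**Notation**

A prime denotes the transpose of a vector, and $\|\cdot\|$ is the Euclidean norm. We write $t_+=\max\{0,t\}$. For $g=g(x,z)$, the *slopes* are $\nabla_ig=\partial g/\partial z_i$. For $y=(y_1,\ldots,y_k)$ with $y_i\in R^m$, and for $w\in R^k$, $w\ge0$, we put

$$\|y\|_w^2=\sum_i w_i\|y_i\|^2.$$

## 2. Problem Statement, Main Result

**2.1. Problem Statement.** Let $U$ be the unit simplex of $R^m$ for (NP), and let $U=[0,1]$, $m=1$, for (NPS). In both cases, $\gamma[t]=\max_{u\in U}u't$. The approximation used in Refs. 1–3 can be written as

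$$p_c(t,y)=\max_{u\in U}\{u't-\|u-y\|^2/(2c)\}.\tag{1}$$

It is convex and continuously differentiable in $t$. Its gradient is the maximizer in (1), which is the projection of $y+ct$ on $U$. Put

$$F(x,y,c)=g[x,p_c(f_1(x),y_1),\ldots,p_c(f_k(x),y_k)],\qquad q_c(y)=\min_xF(x,y,c).$$

We make the following assumptions.

(A1) The function $g$ and the components of the $f_i$ are convex and in $C^1$, and $\nabla_ig\ge0$ for all $i$.

(A2) The function $\varphi$ and all the functions $F(\cdot,y,c)$ attain their minima.

(A3) Numbers $\kappa\ge1$ and $W_i>0$ are given such that $W_i/\kappa\le\nabla_ig\le W_i$ everywhere, for all $i$.

By $\kappa=\infty$, we mean that (A3) is not imposed. An example satisfying (A3) is

$$g(x,z)=g_0(x)+\sum_iz_i+(\kappa-1)\log\sum_i\exp z_i,$$

which balances the total loss against the largest one.

Let $x^*$ be a solution, $g^*=\varphi(x^*)$, $z_i^*=\gamma[f_i(x^*)]$, and $w_i^*=\nabla_ig(x^*,z^*)$. By the chain rule of convex analysis, there are multipliers $y_i^*\in U$ with

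$$y_i^{*\prime}f_i(x^*)=z_i^*,\qquad \nabla_xg(x^*,z^*)+\sum_iw_i^*\nabla f_i(x^*)y_i^*=0.\tag{2}$$

Fix any such $x^*,y^*$. For an initial estimate $y^\circ\in U^k$, let

$$R=\|y^\circ-y^*\|_{w^*}.$$

Since $p_c\le\gamma$, we have $q_c(y)\le g^*$. We call $g^*-q_c(y)$ the *dual error*. Notice that $q_c$ need not be concave: composing $g$ with an increasing convex function composes $q_c$ with the same function.

**2.2. Local Rules.** Fix $\bar c>0$. Following Ref. 3, we consider methods of the following form.

*Step 0.* Choose $y^1\in R^{km}$ and $c^1\in(0,\bar c]$. Set $s=1$.

*Step 1.* Find a minimizer $x^s$ of $F(\cdot,y^s,c^s)$.

*Step 2.* Choose $y^{s+1}\in R^{km}$ and $c^{s+1}\in(0,\bar c]$. Increase $s$ by one, and return to Step 1.

We write

$$z_i^s=p_{c^s}(f_i(x^s),y_i^s),\qquad u_i^s=\nabla_tp_{c^s}(f_i(x^s),y_i^s),\qquad d_i^s=u_i^s-y_i^s,$$

$$w_i^s=\nabla_ig(x^s,z^s),\qquad q^s=q_{c^s}(y^s)=g(x^s,z^s).$$

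**Definition 2.1.** A *local rule* is a deterministic way of carrying out Steps 0 and 2, in which $(y^1,c^1)$ does not depend on $g$, and $(y^{s+1},c^{s+1})$ depends on $g$ only through the points $(x^r,z^r)$, $r\le s$, and the values of $g$ in arbitrarily small neighborhoods of these points. The rule may depend in any way on the dimensions, the functions $f_i$, the estimate $y^\circ$, the total number of iterations, and the constants in (A3).

Algorithms (AS) and (AN) are local rules. So are updates with momentum, quasi-Newton updates, and updates using higher derivatives. A line search on $q_c$ is allowed if each trial point is counted as an iteration.

**2.3. Main Result.** Let $V(N,\kappa)$ be the infimum of the numbers $V$ for which some local rule guarantees

$$g^*-\max_{s\le N}q^s\le VR^2/\bar c$$

for every $y^\circ$ and every problem (NP) or (NPS), of any dimensions, that satisfies the assumptions.

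**Theorem 2.1.** For every $N\ge1$,

$$V(N,\infty)=\frac1{2N},\tag{3}$$

and this value is attained by (AS). For $1<\kappa<\infty$,

$$\frac1{2N+4N^2/\kappa}\le V(N,\kappa)\le\min\Big\{\frac1{2N},\frac{444\kappa}{N^2}\Big\}.\tag{4}$$

**Proof.** The upper bounds are Theorems 4.1 and 4.2, and the lower bound in (4) is Theorem 5.1. Since $V(N,\infty)\ge V(N,\kappa)$, letting $\kappa\to\infty$ gives (3). □

The two sides of (4) differ by at most an absolute factor, and their ratio tends to 1 as $N/\kappa\to0$.

## 3. Duality

In Sections 3 and 4, $c^s=c$ for all $s$; for Theorem 2.1, one takes $c=\bar c$. For $w\ge0$ and $u\in U^k$, let

$$L(x,z;w,u)=g(x,z)+\sum_iw_i(u_i'f_i(x)-z_i).$$

This function is convex in $(x,z)$. Also, let

$$\Delta_i^s(u_i)=d_i^{s\prime}(u_i-y_i^s)-\tfrac12\|d_i^s\|^2=\tfrac12\|u_i-y_i^s\|^2-\tfrac12\|u_i-u_i^s\|^2.\tag{5}$$

**Lemma 3.1.** Assume (A1)–(A2). For all $x,z$, all $w\ge0$, and all $u\in U^k$,

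$$L(x,z;w^*,y^*)\ge g^*,\tag{6}$$

$$L(x,z;w^s,u^s)\ge q^s,\tag{7}$$

$$L(x^s,z^s;w,u)\le q^s+(1/c)\sum_iw_i\Delta_i^s(u_i).\tag{8}$$

**Proof.** By (2), the convex function in (6) has zero gradient and value $g^*$ at $(x^*,z^*)$. Since $\nabla_xF(x^s,y^s,c)=0$, the function in (7) has zero gradient at $(x^s,z^s)$. Its value there is at least $q^s$, because (1) gives

$$u_i^{s\prime}f_i(x^s)-z_i^s=\|d_i^s\|^2/(2c).\tag{9}$$

Finally, $u_i^s$ is the projection of $y_i^s+cf_i(x^s)$ on $U$, so that

$$(u_i-u_i^s)'f_i(x^s)\le d_i^{s\prime}(u_i-u_i^s)/c.$$

Adding (9), we get $u_i'f_i(x^s)-z_i^s\le\Delta_i^s(u_i)/c$, which proves (8). □

**Lemma 3.2.** Assume (A1)–(A2). Let $a_s>0$ and $A_s=a_1+\cdots+a_s$. For any $y^1,\ldots,y^N$, any $w\ge0$, and any $u\in U^k$,

$$c\Big[\sum_{s=1}^Na_sL(x^s,z^s;w,u)-A_Nq^N\Big]\le\sum_{i=1}^k\sum_{s=1}^NE_i^s,\tag{10}$$

where

$$E_i^s=a_sw_i\Delta_i^s(u_i)+A_{s-1}w_i^{s-1}\Delta_i^s(u_i^{s-1}),\tag{11}$$

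the second term being absent for $s=1$.

**Proof.** By (7) and (8),

$$q^{s-1}\le L(x^s,z^s;w^{s-1},u^{s-1})\le q^s+(1/c)\sum_iw_i^{s-1}\Delta_i^s(u_i^{s-1}).$$

Substitute this in the identity

$$\sum_{s=1}^Na_sq^s-A_Nq^N=\sum_{s=2}^NA_{s-1}(q^{s-1}-q^s),$$

and add the inequalities (8) with weights $a_s$. □

## 4. Algorithms, Convergence Results

**4.1. Algorithms.** Both algorithms start from $y^1=y^\circ$.

*Step 2. Algorithm (AS).* Set $y^{s+1}=u^s$.

To accelerate, one would choose $y_i^s$ as a weighted mean of $u_i^{s-1}$ and an estimate $v_i^s$ of $y_i^*$. Formula (11) shows that the proper weight of $v_i^s$ involves the unknown slope $w_i^*$. Algorithm (AA) therefore also maintains an estimate $\omega_i^s$ of this slope. The error of the slope estimate is offset by a correction in $v_i^s$.

Assume (A3), and put

$$\nu=\lceil147\kappa\rceil,\qquad a_s=\max\{1,s/\nu\},\qquad A_s=a_1+\cdots+a_s.$$

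The following operations are performed separately for each kink. We omit the index $i$ and interpret $0/0$ as $0$.

*Step 2. Algorithm (AA).* If $s\le\nu$, set $y^{s+1}=u^s$. If $s=\nu$, also set

$$\hat y=v^{\nu+1}=u^\nu,\qquad S^\nu=0\in R^m,\qquad M^\nu=X^\nu=\omega^{\nu+1}=0.$$

If $s>\nu$, set

$$S^s=S^{s-1}+a_sd^s,\qquad M^s=\max\{M^{s-1},\|S^s\|\},\qquad X^s=X^{s-1}+a_sd^{s\prime}(v^s-y^s),$$

$$v^{s+1}=\hat y+S^s-\frac{M^s}{2}\frac{S^s}{\|S^s\|},\qquad \omega^{s+1}=\frac{8W(X^s)_+}{(M^s)^2},\tag{12}$$

$$y^{s+1}=\frac{A_sw^su^s+a_{s+1}\omega^{s+1}v^{s+1}}{A_sw^s+a_{s+1}\omega^{s+1}}.\tag{13}$$

Given $u^s$ and $w^s$, this takes $O(km)$ operations in all. Neither $N$ nor $R$ is needed.

**4.2. Convergence Results.** We begin with the baseline estimate.

**Theorem 4.1.** Under (A1)–(A2), Algorithm (AS) satisfies

$$g^*-q^N\le R^2/(2cN),\qquad\|u^N-y^*\|_{w^*}\le R.$$

**Proof.** Take $a_s=1$ in Lemma 3.2. Since $y^s=u^{s-1}$, the second term of (11) is nonpositive, and the first telescopes by (5). Hence,

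$$\sum_{s=1}^NE_i^s\le\tfrac12w_i\|u_i-y_i^\circ\|^2-\tfrac12w_i\|u_i-u_i^N\|^2.\tag{14}$$

With $(w,u)=(w^*,y^*)$, relations (6) and (10) give

$$0\le 2cN(g^*-q^N)\le R^2-\|u^N-y^*\|_{w^*}^2.\qquad\square$$

Assumption (A3) does not improve the order of this bound for (AS). For example, take (NPS) with $g=x^2+z$, $f_1\equiv1/(2cN)$, and $y^\circ=0$. Then $R=1$, $u^N=1/2$, and $g^*-q^N\ge1/(4cN)$.

**Theorem 4.2.** Under (A1)–(A3), Algorithm (AA) satisfies, for every $N\ge1$,

$$g^*-q^N\le\frac{3R^2}{2cA_N}\le\frac{R^2}{c}\min\Big\{\frac3{2N},\frac{444\kappa}{N^2}\Big\}.\tag{15}$$

Moreover, $\bar x=\sum_{s\le N}a_sx^s/A_N$ satisfies

$$\varphi(\bar x)-g^*\le\varphi(\bar x)-q^N\le\frac{3}{cA_N}\sum_iW_i.\tag{16}$$

**Proof.** Let $u\in U^k$ and $0\le w_i\le W_i$. Suppose first that $N>\nu$. Fix a kink, and omit its index. For $s>\nu$,

$$A_{s-1}\ge\frac{s(s-1)}{2\nu}\ge\frac{\nu-1}{2}a_s^2\ge73\kappa a_s^2,$$

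so that $A_{s-1}w^{s-1}\ge73Wa_s^2$. By (13), and by the initialization when $s=\nu+1$,

$$A_{s-1}w^{s-1}(u^{s-1}-y^s)=-a_s\omega^s(v^s-y^s).$$

With $\ell^s=a_sd^{s\prime}(v^s-y^s)$, formula (11) therefore yields

$$E^s\le wa_sd^{s\prime}(u-v^s)+(w-\omega^s)\ell^s-\tfrac{73}2Wa_s^2\|d^s\|^2.\tag{17}$$

Let $Q=\sum_{s=\nu+1}^Na_s^2\|d^s\|^2$. Lemmas 4.1 and 4.2 below show that

$$\sum_{s=\nu+1}^Na_sd^{s\prime}(u-v^s)\le\tfrac32\|u-\hat y\|^2-\tfrac1{16}(M^N)^2+\tfrac12Q,\tag{18}$$

$$\sum_{s=\nu+1}^N(w-\omega^s)\ell^s\le\tfrac1{16}w(M^N)^2+36WQ.\tag{19}$$

When we sum (17), the terms in $M^N$ cancel, and the coefficient of $Q$ is $(w-W)/2\le0$. Adding (14) for the first $\nu$ iterations and summing over the kinks, we obtain

$$\sum_i\sum_{s=1}^NE_i^s\le\tfrac12\|u-y^\circ\|_w^2+\|u-\hat y\|_w^2.\tag{20}$$

By (14), this also holds for $N\le\nu$.

Take $(w,u)=(w^*,y^*)$. Theorem 4.1 gives $\|y^*-\hat y\|_{w^*}\le R$, so (6), (10), and (20) prove the first inequality in (15). The second follows from $A_N\ge\max\{N,N^2/(2\nu)\}$ and $\nu\le148\kappa$.

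For (16), let $\bar z=\sum_{s\le N} a_sz^s/A_N$ and $\tilde z_i=\gamma[f_i(\bar x)]$. Choose $u_i\in U$ with $u_i'f_i(\bar x)=\tilde z_i$, and let $w_i=\nabla_ig(\bar x,\tilde z)$. By convexity of $L$ and of $g$,

$$\frac1{A_N}\sum_{s=1}^Na_sL(x^s,z^s;w,u)\ge g(\bar x,\bar z)+w'(\tilde z-\bar z)\ge g(\bar x,\tilde z)=\varphi(\bar x).$$

The diameter of $U$ is at most $\sqrt2$, so the right side of (20) is at most $3\sum_iW_i$. Now (10) gives (16). □

The first of the two lemmas rests on the pathwise Doob inequality of Ref. 17, whose short proof we include.

**Lemma 4.1.** Inequality (18) holds for every $u$.

**Proof.** Let $\xi^s=S^s/\|S^s\|$ and $\Psi^s=M^s\|S^s\|-\frac12(M^s)^2$. Then

$$M^{s-1}a_sd^{s\prime}\xi^{s-1}\le M^{s-1}(\|S^s\|-\|S^{s-1}\|)=\Psi^s-\Psi^{s-1}-\tfrac12(M^s-M^{s-1})^2.$$

The inequality is the convexity of the norm. The equality holds because $M^s$ equals either $M^{s-1}$ or $\|S^s\|$. Also,

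$$\sum_{s=\nu+1}^Na_sd^{s\prime}S^{s-1}=\tfrac12\|S^N\|^2-\tfrac12Q.$$

Write $S=S^N$ and $M=M^N$. By (12), the left side of (18) is at most

$$S'(u-\hat y)-\tfrac12\|S\|^2+\tfrac12M\|S\|-\tfrac14M^2+\tfrac12Q.$$

It remains to use

$$\tfrac12M\|S\|\le\tfrac13\|S\|^2+\tfrac3{16}M^2,\qquad S'(u-\hat y)\le\tfrac16\|S\|^2+\tfrac32\|u-\hat y\|^2.\qquad\square$$

**Lemma 4.2.** Inequality (19) holds for every $w\in[0,W]$.

**Proof.** We first show that

$$\|v^s-y^s\|\le3M^{s-1},\qquad s>\nu.\tag{21}$$

Let $T^s=\sum_{r=\nu+1}^sd^r$, with $T^\nu=0$. Summation by parts gives

$$T^s=S^s/a_s+\sum_{r=\nu+1}^{s-1}(1/a_r-1/a_{r+1})S^r.$$

The coefficients are nonnegative and their sum is at most 1, so $\|T^s\|\le M^s$. By (12), $\|v^s-\hat y\|\le M^{s-1}/2$. Thus, $b^s=v^s-\hat y-T^{s-1}$ has norm at most $\frac32M^{s-1}$.

Put $h^s=u^s-\hat y-T^s$, so that $h^\nu=0$. For $s>\nu$, we have $h^s=y^s-\hat y-T^{s-1}$. Since $y^s$ is a convex combination of $u^{s-1}$ and $v^s$, the vector $h^s$ is a convex combination of $h^{s-1}$ and $b^s$. By induction, $\|h^s\|\le\frac32M^{s-1}$. As $v^s-y^s=b^s-h^s$, this proves (21).

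Now let $\Phi^s=4W(X^s)_+^2/(M^s)^2$. We claim that

$$\Phi^s\le\Phi^{s-1}+\omega^s\ell^s+36Wa_s^2\|d^s\|^2.\tag{22}$$

If $M^{s-1}=0$, then (21) gives $\ell^s=X^{s-1}=X^s=0$, and (22) is immediate. Otherwise, (22) follows from $M^s\ge M^{s-1}$ and

$$(X+\ell)_+^2\le X_+^2+2X_+\ell+\ell^2,\qquad|\ell^s|\le3M^{s-1}a_s\|d^s\|.$$

Finally, the arithmetic–geometric mean inequality gives

$$wX^N\le\Phi^N+w^2(M^N)^2/(16W)\le\Phi^N+w(M^N)^2/16.$$

This remains true if $M^N=0$, since then $X^N=0$. Summing (22) and using $X^N=\sum\ell^s$, we get (19). □

## 5. Lower Bound for Local Rules

**5.1. A Family of Problems.** Fix $N\ge1$ and $1<\kappa<\infty$. Put

$$H=N+\frac{\kappa-1}2,\qquad\beta=\frac{\kappa-1}{N-1+H},\qquad\alpha=1+\frac\beta2,$$

$$K=\frac{\kappa\alpha}\beta,\qquad\rho=\frac1{4K},\qquad\epsilon=\frac1{(4N+5)(2H+1)}.$$

Then $0<\beta<\alpha<2$, and

$$1+\beta(N-1+H)=\kappa,\qquad1+\alpha(N-1+H)=2H.\tag{23}$$

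We construct problems (NPS) with $n=k=N(N+1)$ and $y^\circ=(\frac12,\ldots,\frac12)$. The coordinates are divided into $N$ blocks of length $N+1$, and a subscript $t$ now denotes a block. Given a function $G(x,\zeta)$, $\zeta\in R^N$, let

$$f(x)=\frac\rho{\bar c}x,\qquad g(x,z)=\frac{\rho^2}{\bar c}G(x,\zeta),\qquad\zeta_t=\frac{\bar c}{\rho^2}\sum_{i\in\text{block }t}\big(z_i-\tfrac12f_i(x)\big).\tag{24}$$

Thus, $\nabla_ig=\partial G/\partial\zeta_t$ for $i$ in block $t$.

In the proofs, we use normalized units. Multipliers are written as $y^\circ+\rho y$, penalty parameters as $\bar cc$ with $0<c\le1$, and costs are divided by $\rho^2/\bar c$. The ratio $\bar c(g^*-q^s)/R^2$ then becomes $(g^*-q^s)/R^2$. By (1), Step 1 consists in minimizing $G(x,P(x))$, where $P(x)$ has components

$$P_t(x_t)=\max_{u\in B}\{u'x_t-\|u-y_t\|^2/(2c)\},\qquad B=[-2K,2K]^{N+1}.\tag{25}$$

The original cost corresponds to $\zeta_t=2K\|x_t\|_1$.

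Let $\sigma$ be a convex $C^\infty$ function on the real line which vanishes on $(-\infty,0]$ and has derivative $\dot\sigma=1$ on $[\epsilon,\infty)$. Then $0\le\dot\sigma\le1$ and $\sigma(\tau)\ge\tau-\epsilon$. For unit vectors $e_1,\ldots,e_N\in R^{N+1}$, define the affine functions

$$\theta_t=e_t'x_t,\qquad\psi_t=\alpha\theta_t-\beta\zeta_t,\qquad\eta_r=1-4\epsilon r-\theta_r-\sum_{t<r}\psi_t,$$

where $t\le N$, $r\le N+1$, and $\theta_{N+1}=0$. Let

$$G_s=\sum_{t=1}^N\zeta_t+\sum_{r=1}^s[\sigma(\eta_r)+K\sigma(-\epsilon-\theta_r)],\qquad s=1,\ldots,N,\tag{26}$$

$$G_{N+1}=G_N+H\sigma(\eta_{N+1}),\tag{27}$$

and write $F_s(x)=G_s(x,P(x))$. For $s\le N$, the function $G_s$ involves only $e_1,\ldots,e_s$.

Each $G_s$ is convex and $C^\infty$, and its slopes lie in $[1,\kappa]$ by (23). Since $G_s\ge\sum_t\zeta_t$, both $F_s$ and the original cost are bounded below by $2K\|x\|_1$ minus a constant. Hence, (A1)–(A3) hold with $W_i=\kappa$.

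The next lemma will ensure that each minimization reveals at most one new vector $e_t$.

**Lemma 5.1.** Let $1\le s\le N$, $s\le l\le N+1$, and $0<c\le1$. Assume that

$$e_t'y_t=0,\qquad s\le t\le\min\{l,N\}.$$

Then $F_s$ has a unique minimizer $x$, its Hessian at $x$ exists and is positive definite, and $G_l=G_s$ in a neighborhood of $(x,P(x))$. In particular, $x$ is also the unique minimizer of $F_l$.

**Proof.** Let $x$ be a minimizer of $F_s$, and evaluate all quantities at $(x,P(x))$. Put

$$u_t=\nabla P_t(x_t),\qquad\Sigma_t=\sum_{t<r\le s}\dot\sigma(\eta_r).$$

The equation $\nabla F_s(x)=0$ says that $u_t=0$ for $t>s$, and that, for $t\le s$,

$$u_t=\mu_te_t,\qquad\mu_t=\frac{\dot\sigma(\eta_t)+\alpha\Sigma_t+K\dot\sigma(-\epsilon-\theta_t)}{1+\beta\Sigma_t}.\tag{28}$$

Since $0\le\mu_t\le\alpha/\beta+K<2K$, every $u_t$ is interior to $B$. Therefore,

$$u_t=y_t+cx_t,\tag{29}$$

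and $P_t$ is quadratic near $x_t$, with Hessian $cI$. The function $F_s-\sum_tP_t$ is convex and is smooth near $x$. So the Hessian of $F_s$ at $x$ is positive definite, and the minimizer is unique.

*Blocks $t<s$.* By (25), $\zeta_t\le u_t'x_t=\mu_t\theta_t$, so that

$$\psi_t\ge(\alpha-\beta\mu_t)\theta_t.$$

If $\theta_t\ge0$, the last term in the numerator of (28) vanishes; hence, $\mu_t\le\alpha/\beta$ and $\psi_t\ge0$. If $\theta_t\le-2\epsilon$, that term equals $K$; hence, $\mu_t\ge K/\kappa=\alpha/\beta$, and again $\psi_t\ge0$. In the remaining case, $\psi_t\ge\alpha\theta_t\ge-4\epsilon$. Thus, $\psi_t\ge-4\epsilon$ in all cases, and

$$\eta_s<1-\theta_s.\tag{30}$$

*Block $s$.* Since $e_s'y_s=0$, (29) gives $c\theta_s=\mu_s\ge0$. Then (28) reduces to $\mu_s=\dot\sigma(\eta_s)\le1$. If $\eta_s\ge\epsilon$, we would have $\theta_s=1/c\ge1$, contradicting (30). Hence, $\eta_s<\epsilon$. Furthermore, $\|u_s-y_s\|^2\ge\mu_s^2$, so that

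$$\zeta_s\le\mu_s\theta_s-\mu_s^2/(2c)=\mu_s\theta_s/2\le\theta_s/2.$$

It follows that $\psi_s\ge(\alpha-\beta/2)\theta_s=\theta_s$.

*Blocks $s<t\le\min\{l,N\}$.* Here $u_t=0$ and $x_t=-y_t/c$. Thus, $\theta_t=0$, $\zeta_t\le0$, and $\psi_t\ge0$.

For $s<r\le l$, we conclude that $-\epsilon-\theta_r<0$ and

$$\eta_r=\eta_s-4\epsilon(r-s)+(\theta_s-\psi_s)-\sum_{s<t<r}\psi_t<-3\epsilon.$$

So every term of $G_l-G_s$ vanishes near $(x,P(x))$. The last assertion follows from the convexity of $F_l$. □

**5.2. Lower Bound.** We now choose the vectors $e_t$ in response to a given rule.

**Theorem 5.1.** Let $N\ge1$, $1<\kappa<\infty$, $n=k=N(N+1)$, and $y^\circ=(\frac12,\ldots,\frac12)$. For every local rule, there is a problem (NPS) satisfying (A1)–(A3), with linear $f_i$, $g\in C^\infty$, and $R>0$, such that

$$g^*-q^s\ge\frac{R^2}{\bar c\,(2N+4N^2/\kappa)},\qquad s=1,\ldots,N.\tag{31}$$

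Its solution and optimal multiplier are unique and satisfy the regularity and second-order sufficiency conditions of Ref. 3. At each of the $N$ iterations, Step 1 has a unique solution, at which $\nabla_{xx}F$ is positive definite.

**Proof.** Let $(y^1,c^1)$ be the first pair chosen by the rule. For $s=1,\ldots,N$, suppose that $e_1,\ldots,e_{s-1}$ and the pairs $(y^r,c^r)$, $r\le s$, have been defined. Choose a unit vector $e_s\in R^{N+1}$ orthogonal to the blocks $y_s^1,\ldots,y_s^s$. This determines $G_s$. Let $(y^{s+1},c^{s+1})$ be the $(s+1)$st pair that the rule generates on $G_s$.

We claim that the first $s$ pairs generated on $G_s$ are $(y^1,c^1),\ldots,(y^s,c^s)$, for every $s\le N+1$. This is clear for $s=1$. Let $s>1$. By induction and construction, the rule generates these pairs on $G_{s-1}$. For each $r\le s-1$, apply Lemma 5.1 to $G_r$ and the pair $(y^r,c^r)$, with $l=s-1$ and with $l=s$. It shows that Step 1 has the same unique solution for $G_{s-1}$ and $G_s$, and that these two functions coincide near the resulting point. The claim follows from Definition 2.1.

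We take the problem given by $G_{N+1}$. The assertion about Step 1 is contained in Lemma 5.1. At $(x,\zeta)=(0,0)$, we have $\eta_r>\epsilon$ and $-\epsilon-\theta_r<0$ for all $r$. Hence, near this point,

$$G_{N+1}(x,\zeta)=G_{N+1}(0,0)+\sum_tw_t^*(\zeta_t-y_t^{*\prime}x_t),\tag{32}$$

where

$$w_t^*=1+\beta(N-t+H),\qquad y_t^*=\frac{1+\alpha(N-t+H)}{1+\beta(N-t+H)}\,e_t.$$

By convexity, the right side of (32) is a lower bound for $G_{N+1}$ everywhere. Since $\|y_t^*\|\le\alpha/\beta<2K$, substituting $\zeta_t=2K\|x_t\|_1$ shows that $x^*=0$ is the unique solution. Thus, $g^*=G_{N+1}(0,0)$.

The gradients of the $f_i$ form a basis of $R^n$ and the slopes are positive, so $y^*$ is the only multiplier satisfying (2). In the original units, its components lie in $(0,1)$. The subspace on which Ref. 3, Theorem 2.4, requires positive definiteness is $\{0\}$. Hence, the regularity and sufficiency conditions hold.

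Clearly, $R>0$. Both $w_t^*$ and $\|y_t^*\|$ are largest for $t=1$, so (23) gives

$$R^2=\sum_tw_t^*\|y_t^*\|^2\le4NH^2/\kappa.\tag{33}$$

On the other hand, $P(0)\le0$ and $G_s$ is nondecreasing in $\zeta$. For $s\le N$, Lemma 5.1 therefore gives

$$q^s=\min F_s\le F_s(0)\le G_s(0,0)\le G_N(0,0).$$

Consequently,

$$g^*-q^s\ge H\sigma(1-4\epsilon(N+1))\ge H(1-(4N+5)\epsilon)=\frac{2H^2}{2H+1}.\tag{34}$$

Since $2H+1=2N+\kappa$, relations (33) and (34) yield (31). □

The obstruction does not come from using $q^s$ as the estimate of $g^*$. The problems given by $G_N$ and $G_{N+1}$ supply the same information during the first $N$ iterations, and the optimal value of the former is at most $G_N(0,0)$. Hence, (31) also holds with $q^s$ replaced by any lower bound on $g^*$ which is computed from this information and is valid for the whole class.

## 6. Conclusions

For convex problems in which the kinks enter nonlinearly, the first-order update has the best possible dimension-free guarantee on the dual error among local rules. This is consistent with the local quadratic convergence of (AN). The problems of Theorem 5.1 are nondegenerate, but no rule is guaranteed to approach their optimal dual value sooner than (AS) is. When the slopes vary within a known ratio $\kappa$, acceleration becomes possible after order $\kappa$ iterations, and (AA) attains the optimal order.

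We have not tried to optimize the constants in (AA), and we report no numerical experience with it. The lower bound concerns deterministic rules, excludes information collected during the inner minimization, and uses a number of kinks that grows with $N$. The best rate for a fixed number of kinks, and the case in which kinks also appear in equality constraints, are not settled here.
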